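# When should prophets trade? Safe rebalancing and a sharp prophet inequality for Brier betting

Claude

*Autonomous unpublished manuscript*

## Abstract

A forecaster in a prediction market trades the same event many times, as her forecast and the order book change. Proper betting (Gu et al., 2026) tells her what position to hold at a given price. We ask whether moving from one such position to the next is profitable, and when she should move. We assume that her forecasts are correct conditional probabilities, and we assume no model for the evolution of prices or liquidity.

For a scoring rule with continuous positive curvature, we show that rebalancing toward the proper bet has nonnegative expected profit in every market if and only if the rule's Bregman divergence is jointly convex. The Brier and logarithmic rules pass this test, and the spherical rule fails it.

Our main result concerns the Brier rule in markets with one order book per contract. An explicit online strategy, held to the same position limit as proper betting, earns a $1/((2+o(1))\ln\ln k)$ fraction of the best $k$-trade rebalancing plan chosen in hindsight. Both face the same arbitrary spreads and price impact, and each trade is valued at the forecast of its date. The constant $2$ is optimal when the position limit is at most $1/2$. For the logarithmic rule, no ratio depending only on $k$ exists, even for a single trade.

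## 1 Introduction

Prediction markets are meant to pay for accuracy. An automated market maker does so explicitly: a trader who moves the price to her forecast collects the improvement in a proper score (Hanson, 2003). Gu et al. (2026) carried this principle to limit order books. For a scoring rule with potential $G$, a forecast $p$ and a price $q$, they define the *proper bet* $\nabla G(p)-\nabla G(q)$. Its expected profit equals the score gap, plus a Bregman divergence, minus the liquidity loss.

That theorem concerns one trade, whereas events stay open for weeks. Gu et al. propose two ways to repeat the bet, and analyze both without liquidity loss. The first adds a fresh bet at every date, so exposure can grow with the number of dates. The second keeps the position equal to the current proper bet. They ran the second on Kalshi, checking every two hours and trading again only after a ten-cent price move.

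The guarantee for this second strategy requires an edge in predicting the *next price*. It does not cover a forecaster who is simply right about the *outcome*. It also leaves the schedule unexplained, although two schedules can differ in profit by an arbitrary factor on the same prices (Example 2).

We study both issues for a *prophet*, by which we mean a forecaster who reports the conditional probability of the outcome given what she has seen. This is stronger than a score edge, but a score edge at every date does not make rebalancing profitable (Example 1). Section 3.4.2 allows bounded forecast errors.

Even a prophet can lose money by rebalancing. Our first result says exactly when.

**Theorem (informal version of Theorem 1).** *Fix a scoring rule with continuous positive curvature. Rebalancing toward its proper bet gives every prophet nonnegative expected profit, under every schedule and every sequence of order books, if and only if its Bregman divergence is jointly convex.*

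**Our main contribution** determines what the prophet loses by not knowing when to trade. We value each trade at the forecast current when it is made, so that expected value equals expected profit. As in the prophet inequalities of optimal stopping, the benchmark chooses its trades after seeing the whole sequence.

**Theorem (informal version of Theorems 2 and 3).** *Consider Brier betting on a binary contract. There is an explicit online strategy, with the same position limit as proper betting, whose value on every sequence of forecasts and order books is at least*

$$\frac{1}{(2+o(1))\ln\ln k}$$

*times that of the best proper rebalancing plan with $k$ trades. For position limits up to $1/2$, no strategy improves the constant $2$, even in frictionless markets. For logarithmic betting, the corresponding ratio is unbounded already at $k=1$.*

The guarantee has no additive loss. Its ratio does not depend on the number of dates, the spread or the depth, and it requires no condition of sufficient liquidity. Together, the theorems separate the three rules tested by Gu et al. Spherical rebalancing can lose money. Logarithmic rebalancing is safe, but its best timing cannot be approximated. Brier rebalancing is safe, and its best timing can be approximated within a doubly logarithmic factor.

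The proof of the main theorem has two parts. The first is a deterministic inequality that turns price swings of all sizes into trading gains, using a bounded position. The second is a reduction showing that arbitrary order books add only $2$ to the resulting ratio.

### 1.1 Additional related work

**Accuracy and profit.** Proper scoring rules are surveyed by Gneiting and Raftery (2007). Proper betting, and the idea of evaluating the bet at an executable price, are due to Gu et al. (2026). Hubáček and Šír (2020) study profit without superior accuracy. Joint convexity of Bregman divergences was characterized by Bauschke and Borwein (2001). Theorem 1 gives that property a trading interpretation.

**Dynamic trading.** Gârleanu and Pedersen (2013) and Feil and Nendel (2026) optimize trading within specified stochastic models. The pathwise link between rebalancing gains and quadratic variation is familiar from stochastic portfolio theory (Karatzas and Ruf, 2017), where Pal and Wong (2018) study the effect of rebalancing frequency.

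Among model-free guarantees, El-Yaniv et al. (2001) compete with the best single sale, and Koolen and Vovk (2014) with the best single upcrossing. Abernethy and Kale (2013) obtain additive regret against the best fixed market-making spread. Correa et al. (2023) prove prophet inequalities for repeated trading with i.i.d. or randomly ordered prices. We compare with any number of trades on arbitrary prices and books, and require the benchmark's positions to follow the proper bet.

**Variation of paths.** The iterated logarithm comes from Taylor's (1972) theorem on Brownian variation. Our lower bound uses its random-walk counterpart, due to Lewko and Lewko (2015). Vovk (2012) proves a game-theoretic version for continuous prices, without position limits or frictions. For prices with jumps, the upcrossing argument of Vovk (2011) loses logarithmic factors. Our Lemma 2 allows jumps, uses bounded positions and has the sharp leading constant. It is a pathwise inequality in the spirit of Beiglböck and Siorpaets (2015).

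**Techniques.** We borrow the scale-weighted entropy of multi-scale online learning (Bubeck et al., 2019; Chen et al., 2021) and the weight floors used for tracking (Herbster and Warmuth, 2001). Replacing a market with frictions by a shadow price goes back to Jouini and Kallal (1995).

## 2 Preliminaries

**Notation.** Let $\Delta_K$ be the probability simplex on $K$ outcomes and $\Delta_K^\circ$ its relative interior. Let $\mathbf 1_y$ be the indicator vector of outcome $y$, and write $u_+=\max(u,0)$. Gradients and Hessians are taken along the simplex.

**Prediction markets.** An event is traded at dates $t=1,\dots,T$ and then resolves to an outcome $y$. At date $t$ the trader sees her forecast $p_t\in\Delta_K$ and an *order book*. This is a convex function $C_t:\mathbb R^K\to\mathbb R$ with $C_t(0)=0$ and subgradients in $\Delta_K$. The trade $s$ costs $C_t(s)$, and any $q\in\partial C_t(s)$ is a *post-trade price*. By convexity,

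$$C_t(s)\le s\cdot q\qquad\text{for every }q\in\partial C_t(s).\tag{1}$$

The market is *frictionless* if $C_t(s)=s\cdot q_t$. A spread is a kink at zero, and price impact is curvature.

A *plan* is a sequence of positions $b_0=0,b_1,\dots,b_T$. It *trades* at date $t$ if $s_t=b_t-b_{t-1}$ is nonzero. Its realized profit and its *value* are

$$\Pi(b)=\sum_{t=1}^T\big[s_t\cdot\mathbf 1_y-C_t(s_t)\big],\qquad \operatorname{Val}(b)=\sum_{t=1}^T V_t(s_t),$$

where $V_t(s)=s\cdot p_t-C_t(s)$.

**Prophets.** Let $\mathcal F_t$ be the trader's information at date $t$, including all books so far. She is a *prophet* if $p_t=\mathbb E[\mathbf 1_y\mid\mathcal F_t]$ for every $t$. A *policy* is a uniformly bounded plan in which $b_t$ is $\mathcal F_t$-measurable.

**Lemma 1 (Profit and value).** *Put $p_{T+1}=\mathbf 1_y$. Every plan satisfies*

$$\Pi(b)=\operatorname{Val}(b)+\sum_{t=1}^T b_t\cdot(p_{t+1}-p_t).$$

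*In particular, every policy of a prophet has $\mathbb E\,\Pi(b)=\mathbb E\operatorname{Val}(b)$.*

*Proof.* We have $\Pi(b)-\operatorname{Val}(b)=\sum_t s_t\cdot(p_{T+1}-p_t)$. Summation by parts gives the identity. For a prophet, $(p_t)$ is a martingale. ∎

**Scoring rules.** A proper scoring rule has the form $S(p,y)=G(p)+\nabla G(p)\cdot(\mathbf 1_y-p)$ with $G$ convex. We call it *regular* if $G$ is $C^2$ with positive definite Hessian on $\Delta_K^\circ$. Its Bregman divergence and proper bet are

$$D_G(p,q)=G(p)-G(q)-\nabla G(q)\cdot(p-q),\qquad s_G(p,q)=\nabla G(p)-\nabla G(q).$$

If $p$ is the true distribution, $D_G(p,q)$ is its expected score gap over $q$.

For a binary contract we use scalars. The forecast $p_t$ is the probability of YES, positions count YES contracts, and $C_t:\mathbb R\to\mathbb R$ has slopes in $[0,1]$. A finite book is continued at price $1$ on the ask side and $0$ on the bid side. We normalize the Brier potential to $p^2/2$, so that its proper bet equals the *margin* $p-q$.

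## 3 A theory of proper rebalancing

We begin with two examples of Brier betting in a frictionless binary market.

**Example 1 (An edge at every date is not enough).** The true probability is $0.9$ throughout. The forecasts are $0.8$ and then $0.11$, and the prices are $0.5$ and then $0.1$. The forecast beats the price at both dates. The proper bets are $0.3$ and $0.01$, so the expected profit from rebalancing is

$$0.3(0.9-0.5)-0.29(0.9-0.1)=-0.112.$$

**Example 2 (The schedule decides the profit).** Let $d_t=p_t-q_t$. Resetting the position to $d_t$ at dates $t_1<\dots<t_k$ has value

$$\sum_{i=1}^k d_{t_i}(d_{t_i}-d_{t_{i-1}})=\frac12\sum_{i=1}^{k+1}(d_{t_i}-d_{t_{i-1}})^2,\tag{2}$$

with the convention $d_{t_0}=d_{t_{k+1}}=0$. Suppose the margin rises from $0$ to $u$ and falls back, in $n$ equal steps each way. One trade at the peak earns $u^2$. Rebalancing at every date earns $u^2/n$.

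Now consider a filter that trades whenever the margin has moved by $w$. As $n\to\infty$, it earns at most the fraction $w/u$ of $u^2$ if $w\le u$, and nothing otherwise. These fractions sum to at most $2$ over dyadic values of $u$. Hence any fixed mixture of filters earns at most the fraction $2/J$ on one of any $J$ dyadic amplitudes.

We now define the plans to be studied.

**Definition 1 (Proper rebalancing).** A plan is *proper* for $G$ if, whenever it trades, there are a post-trade price $q_t\in\partial C_t(b_t-b_{t-1})$ and a number $\lambda_t\in(0,1]$ such that

$$b_t=(1-\lambda_t)\,b_{t-1}+\lambda_t\,s_G(p_t,q_t).$$

Thus every trade moves toward the proper bet at that trade's own post-trade price, and does not pass it. The definition allows any cadence, any filter and partial fills. In a frictionless market, taking $\lambda_t=1$ at every date gives the momentum strategy of Gu et al.

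### 3.1 Which scoring rules make rebalancing safe

Call a regular rule *safe* if every proper policy of every prophet has nonnegative expected profit, for every process of order books. In this subsection, forecasts and the prices used in proper bets lie in $\Delta_K^\circ$.

**Theorem 1 (Safety of rebalancing).** *A regular scoring rule is safe if and only if $D_G$ is jointly convex on $\Delta_K^\circ\times\Delta_K^\circ$. If it is not, some prophet has negative expected profit from complete rebalancing at every date of a frictionless market.*

*Proof.* Define

$$\Phi(p,b)=\sup_{q\in\Delta_K^\circ}\big\{b\cdot(p-q)-D_G(q,p)\big\}.$$

This function is convex in $b$, and $0\le\Phi(p,b)\le\sqrt2\,\|b\|$. If $b=s_G(p,q)$, the first-order condition shows that $q$ attains the supremum. Therefore

$$\Phi\big(p,s_G(p,q)\big)=s_G(p,q)\cdot(p-q)-D_G(q,p)=D_G(p,q).\tag{3}$$

*Sufficiency.* Consider a proper trade, and put $\xi=s_G(p_t,q_t)$. Convexity in $b$, the optimality of $q_t$ for $\xi$, and (1) give, in that order,

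$$
\begin{aligned}
\Phi(p_t,b_t)-\Phi(p_t,b_{t-1})
&\le\lambda_t\big[\Phi(p_t,\xi)-\Phi(p_t,b_{t-1})\big]\\
&\le s_t\cdot(p_t-q_t)\le V_t(s_t).
\end{aligned}
$$

On a date without a trade, the first and last expressions are both zero. Summing over dates,

$$\operatorname{Val}(b)\ge\Phi(p_T,b_T)+\sum_{t=1}^{T-1}\big[\Phi(p_t,b_t)-\Phi(p_{t+1},b_t)\big].$$

If $D_G$ is jointly convex, then $\Phi(\cdot,b)$ is a partial supremum of a jointly concave function, and so is concave. Each bracket then has nonnegative expectation by conditional Jensen. Lemma 1 gives $\mathbb E\,\Pi(b)\ge\mathbb E\,\Phi(p_T,b_T)\ge0$.

*Necessity.* Assume that complete rebalancing never has negative expected profit in a frictionless market. Fix interior points $p^0,q^0$. The set of pairs $(p,s_G(p,q))$ is open by the inverse function theorem. It therefore contains a product $P\times U$ of convex neighborhoods of $p^0$ and $s_G(p^0,q^0)$.

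Take $p_+,p_-\in P$ with midpoint $p$, and take $b\in U$. Choose $q,q_+,q_-$ with $s_G(p,q)=s_G(p_\pm,q_\pm)=b$. Consider the following market.

1. The forecast is $p$, and the price moves from $p$ to $q$ in $n$ equal steps.
2. A fair coin changes the forecast and price to $(p_+,q_+)$ or $(p_-,q_-)$. The proper bet remains $b$, so no trade occurs.
3. The price moves from $q_\pm$ to $p_\pm$ in $n$ equal steps. The outcome is then drawn from $p_\pm$.

The forecaster is a prophet. At a fixed forecast $\bar p$, the trade caused by a price move from $q'$ to $q''$ has value

$$D_G(\bar p,q'')-D_G(\bar p,q')+D_G(q'',q').$$

The last term is $O(n^{-2})$ at each step. By (3), the expected profit therefore tends to

$$\Phi(p,b)-\tfrac12\Phi(p_+,b)-\tfrac12\Phi(p_-,b).$$

This limit must be nonnegative. Since $\Phi(\cdot,b)$ is continuous on $P$ by (3), it is concave there.

For $(p,q)$ near $(p^0,q^0)$, the definition of $\Phi$ and (3) give

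$$D_G(q,p)=\max_{b\in U}\big\{b\cdot(p-q)-\Phi(p,b)\big\}.$$

The right side is a maximum of jointly convex functions. So $D_G$ is locally convex on a convex domain, and hence convex. ∎

**Remark 1.** Squared distance and relative entropy are jointly convex, so the Brier and logarithmic rules are safe. The spherical rule is unsafe for every $K\ge2$.

To see this, restrict $G$ to a line with coordinate $\tau$. Joint convexity would make

$$u^2G''(\tau)=\lim_{\varepsilon\to0}2D_G(\tau+\varepsilon u,\tau)/\varepsilon^2$$

convex in $(\tau,u)$. Then $1/G''(\tau)=\sup_u\{2u-u^2G''(\tau)\}$ would be concave. For the spherical rule, a suitable arclength coordinate gives $G(\tau)=\sqrt{c+\tau^2}$ with $c>0$. Here $1/G''=(c+\tau^2)^{3/2}/c$ is strictly convex.

### 3.2 A prophet inequality for arbitrary order books

We now consider Brier betting on a binary contract. Let $B\in(0,1]$ be a known bound on executable margins: the best ask is at least $p_t-B$, and the best bid is at most $p_t+B$. Equivalently,

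$$V_t(s)\le B|s|\qquad\text{for all }s.\tag{4}$$

The choice $B=1$ is always valid. Every proper plan satisfies $|b_t|\le B$, and we impose the same limit on the online strategy.

Let $\mathrm{OPT}_k$ be the supremum of $\operatorname{Val}(b)$ over proper Brier plans with at most $k$ trades. These plans may depend on all $T$ forecasts and books.

**Theorem 2 (Prophet inequality).** *Fix $\theta\in(0,1/10]$. There is a deterministic online strategy $x$, given only $\theta$, $B$ and $T$ in advance, with the following property. On every sequence of forecasts and books satisfying (4), it keeps $|x_t|\le B$, and for every $1\le k\le T$,*

$$\operatorname{Val}(x)\ge\frac{\mathrm{OPT}_k}{R},\qquad R=R_\theta(k):=(2+10\theta)\ln\ln(k+2)+\frac{17}{\theta}.$$

Taking $\theta=(\ln\ln k)^{-1/2}$ for large $k$ gives the ratio $(2+o(1))\ln\ln k$.

The proof uses only that $V_t$ is finite and concave, vanishes at zero, and satisfies (4). Replacing $V_t(s)$ by $V_t(Bs)/B^2$, we assume $B=1$.

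**The strategy.** At each date the trader forms a demand curve $X_t$, which gives her desired position as a function of the margin. She trades to the point where this curve meets the book. We call the margin at that point the *shadow margin* $z_t$, and put $z_0=0$.

For $n\ge2$ let $J_n=\lceil 2\ln n/\theta\rceil$. For $0\le j\le J_{T+1}$, define

$$a_j=\theta(1-\theta)^j,\qquad \pi_{a_j}=\pi_{-a_j}=\tfrac12\theta^2(j+2)^{-1-\theta}.$$

The index $a$ ranges over the numbers $\pm a_j$. Note that $\sum_a\pi_a\le\theta$. Set

$$\Omega=\Big\{w:\ w_a\ge\pi_a\text{ for all }a,\ \sum_a w_a\le1\Big\},\qquad h(w)=\sum_a a\,w_a,$$

$$\mathcal D(w',w)=\sum_a\frac{a^2}{2}\Big(w'_a\ln\frac{w'_a}{w_a}-w'_a+w_a\Big).$$

Start from $w_0=\pi$, for which $h(w_0)=0$. At date $t$, define for $z\in[-1,1]$

$$
\begin{aligned}
w_t(z)&=\arg\max_{w\in\Omega}\big\{(z-z_{t-1})h(w)-\mathcal D(w,w_{t-1})\big\},\\
r_t(z)&=\sqrt{\max(z_0,\dots,z_{t-1},z)}-\sqrt{-\min(z_0,\dots,z_{t-1},z)},\\
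X_t(z)&=\frac{z-\frac12h(w_t(z))+\theta\,r_t(z)}{1+2\theta}.
\end{aligned}
$$

The term $z$ is the proper bet. The term $h$ delays trading while the margin is trending, with one pair of weights for each size of swing. The term $r_t$ adds a small permanent trade at each record margin.

To meet the book, put

$$\Psi_t(x)=\max_{|z|\le1}\Big\{xz-\int_0^zX_t(u)\,du\Big\}.$$

Choose a maximizer $x_t\in[-1,1]$ of $V_t(x-x_{t-1})-\Psi_t(x)$. Choose $z_t\in\partial\Psi_t(x_t)$ that is also a supergradient of $V_t$ at $x_t-x_{t-1}$. Break ties by taking the smallest choice, and set $w_t=w_t(z_t)$. We verify below that these choices exist.

**Two lemmas.** For a real sequence with $z_0=z_{T+1}=0$, define its square variation over $n$ intervals by

$$W_n(z)=\max_{0\le t_0\le\dots\le t_n\le T+1}\ \sum_{i=1}^n(z_{t_i}-z_{t_{i-1}})^2.$$

The first lemma shows that the demand curves collect this variation.

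**Lemma 2 (Pathwise variation inequality).** *Let $z_1,\dots,z_T\in[-1,1]$ be arbitrary, let $z_0=z_{T+1}=0$, and form $X_t$ as above. Each $X_t$ is continuous and nondecreasing, with values in $[-1,1]$. For $1\le k\le T$,*

$$W_{k+1}(z)\le2\big(R_\theta(k)-2\big)A(z),\qquad A(z):=\sum_{t=1}^TX_t(z_t)(z_t-z_{t+1}).$$

*Proof.* **Step 1: the weight update.** For $w,w'\in\Omega$, put $w^\tau=(1-\tau)w+\tau w'$. Taylor's formula, Cauchy–Schwarz and $\sum_aw^\tau_a\le1$ give

$$\mathcal D(w',w)=\frac12\int_0^1(1-\tau)\sum_a\frac{a^2(w'_a-w_a)^2}{w^\tau_a}\,d\tau\ \ge\ \frac14\big(h(w')-h(w)\big)^2.\tag{5}$$

The first-order condition for $w=w_t(z)$ says that, for every $\nu\in\Omega$,

$$(z-z_{t-1})\big(h(\nu)-h(w)\big)\le\mathcal D(\nu,w_{t-1})-\mathcal D(\nu,w)-\mathcal D(w,w_{t-1}).\tag{6}$$

Let $w'=w_t(z')$. Add (6) at $z$ with $\nu=w'$ to (6) at $z'$ with $\nu=w$. By (5),

$$(z-z')\big(h(w)-h(w')\big)\ge\tfrac12\big(h(w)-h(w')\big)^2.$$

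So $z\mapsto h(w_t(z))$ is $2$-Lipschitz. Since $r_t$ is continuous and nondecreasing, so is $X_t$. The bounds $|h|\le\theta$ and $|r_t|\le1$ give $|X_t|\le1$.

**Step 2: one increasing sequence controls all intervals.** Run the weight update once more at date $T+1$. Write

$$\delta_t=z_t-z_{t-1},\qquad h_t=h(w_t),\qquad g_t=h_{t-1}\delta_t+\delta_t^2.$$

We have $\delta_t(h_t-h_{t-1})-\frac14(h_t-h_{t-1})^2\le\delta_t^2$. Hence (5) and (6) imply

$$\delta_t\,h(\nu)\le g_t+\mathcal D(\nu,w_{t-1})-\mathcal D(\nu,w_t)\qquad(\nu\in\Omega).\tag{7}$$

Define

$$v_t=\sum_{i\le t}g_i-\mathcal D(\pi,w_t).$$

Then $v_0=0$, and (7) with $\nu=\pi$ shows that $v_t$ is nondecreasing.

Next let $\nu$ be $\pi$ with an extra mass $1-\theta$ at $a$. Then $\nu\in\Omega$ and $h(\nu)=(1-\theta)a$. As a function of $w$,

$$\mathcal D(\nu,w)-\mathcal D(\pi,w)=\text{constant}-(1-\theta)\frac{a^2}{2}\ln w_a.$$

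Sum (7) over an interval and use $\pi_a\le w_a\le1$. For all $t'<t$ and all $a$, this gives

$$v_t-v_{t'}\ge(1-\theta)\Big[a(z_t-z_{t'})-\frac{a^2}{2}\ln\frac1{\pi_a}\Big].\tag{8}$$

**Step 3: the gain.** Because $z_0=z_{T+1}=h_0=0$,

$$\sum_{t=1}^T\big(z_t-\tfrac12h_t\big)(z_t-z_{t+1})=\frac12\sum_{t=1}^{T+1}g_t\ge\frac{v_{T+1}}2.$$

Write $r_t=r_t(z_t)$ and $r_0=0$. Summation by parts gives $\sum_tr_t(z_t-z_{t+1})=\sum_tz_t(r_t-r_{t-1})$. If the running maximum rises from $m$ to $m'$, the corresponding term is

$$m'(\sqrt{m'}-\sqrt m)\ge\tfrac13\big(m'^{3/2}-m^{3/2}\big).$$

The running minimum is symmetric, and all other terms vanish. With $M=\max_t|z_t|$, we obtain

$$(1+2\theta)A(z)\ge\frac{v_{T+1}}2+\frac\theta3M^{3/2}.\tag{9}$$

**Step 4: the variation.** Put $n=k+1$ and

$$\ell=(1+\theta)\big[\ln(J_n+2)+5/\theta\big].$$

Then $\ell\theta\ge5$, and $\ln(1/\pi_{\pm a_j})\le\ell$ for all $j\le J_n$. Consider one interval $(t',t]$ in the definition of $W_n$, and let $u=|z_t-z_{t'}|$. Since $u\le2$, we have $u/\ell<a_0$.

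If $u/\ell\ge a_{J_n}$, choose $j\le J_n$ with $(1-\theta)u/\ell\le a_j\le u/\ell$. Applying (8) with the appropriate sign gives

$$v_t-v_{t'}\ge(1-\theta)(1-\theta^2)\frac{u^2}{2\ell}.$$

Otherwise $u<\ell a_{J_n}\le\ell\theta/n^2$. Since also $u\le2M$, we have $u^2\le(2M)^{3/2}\sqrt{\ell\theta}/n$. All intervals of this second kind together contribute at most

$$2^{3/2}\sqrt{\ell\theta}\,M^{3/2}\le\tfrac43\ell\theta M^{3/2}.$$

The intervals are disjoint and $v$ is nondecreasing. Adding their contributions and using (9),

$$W_n(z)\le\frac{4\ell(1+2\theta)}{(1-\theta)(1-\theta^2)}A(z)=\frac{4(1+2\theta)}{(1-\theta)^2}\Big[\ln(J_n+2)+\frac5\theta\Big]A(z).$$

For $\theta\le1/10$ we have

$$\frac{1+2\theta}{(1-\theta)^2}\le1+5\theta\le\frac32,\qquad J_n+2\le\frac3\theta\ln(k+2),\qquad 3\ln\frac3\theta+2\le\frac2\theta.$$

So the coefficient of $A(z)$ is at most $2(R_\theta(k)-2)$. Since $A(z)\ge0$ by (9), the lemma follows. ∎

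In a real book, the benchmark trades at different prices from ours, so its position can pass our shadow margin. We measure by how much. The *overshoot* of a plan $b$ relative to a sequence $z$ is

$$O_t=\begin{cases}\displaystyle\int_{b_{t-1}}^{b_t}(\alpha-z_t)_+\,d\alpha,&b_t\ge b_{t-1},\\[3mm]\displaystyle\int_{b_t}^{b_{t-1}}(z_t-\alpha)_+\,d\alpha,&b_t<b_{t-1}.\end{cases}$$

**Lemma 3 (The value of overshooting).** *Let $z$ be any real sequence with $z_0=z_{T+1}=0$. For every plan $b$ with at most $k$ trades and every $\Gamma>0$,*

$$\sum_{t=1}^Tz_t(b_t-b_{t-1})\le\Big(\frac12+\frac1\Gamma\Big)W_{k+1}(z)+\Gamma\sum_{t=1}^TO_t.$$

The proof is in Appendix A.1. To finish, we show that a proper plan can overshoot only when the book offers prices better than our shadow price, and that our strategy collects this surplus.

*Proof of Theorem 2.* We first check that the strategy is well defined. Since $|X_t|\le1$, the function $\Psi_t$ has slope $1$ on $[1,\infty)$ and slope $-1$ on $(-\infty,-1]$. By (4) and $|x_{t-1}|\le1$, the concave function $V_t(x-x_{t-1})-\Psi_t(x)$ is nonincreasing on the first ray and nondecreasing on the second. It therefore has a global maximizer $x_t\in[-1,1]$, and its first-order condition supplies $z_t\in[-1,1]$.

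The condition $z_t\in\partial\Psi_t(x_t)$ means that

$$\big(x_t-X_t(z_t)\big)(z_t-z')\ge0\qquad\text{for all }z'\in[-1,1].\tag{10}$$

Define the surplus

$$\sigma_t=\max_s\{V_t(s)-z_ts\}\ge0.$$

Our trade attains this maximum. Summation by parts and (10) with $z'=z_{t+1}$ give

$$\operatorname{Val}(x)=\sum_tx_t(z_t-z_{t+1})+\sum_t\sigma_t\ \ge\ A(z)+\sum_t\sigma_t.\tag{11}$$

Now let $b$ be a proper plan with at most $k$ trades. At one of its trades $s_t$, write $m_t=p_t-q_t$ for its post-trade margin. By (1),

$$s_tm_t\le V_t(s_t)\le z_ts_t+\sigma_t.\tag{12}$$

If $s_t>0$, properness gives $b_t\le m_t$, and so $O_t\le s_t(m_t-z_t)_+\le\sigma_t$. Sales are symmetric. Thus (12) and Lemma 3 yield

$$\operatorname{Val}(b)\le\Big(\frac12+\frac1\Gamma\Big)W_{k+1}(z)+(1+\Gamma)\sum_t\sigma_t.$$

Take $\Gamma=R-1$. By Lemma 2 and (11),

$$\operatorname{Val}(b)\le(R-2)\Big(1+\frac2{R-1}\Big)A(z)+R\sum_t\sigma_t\le R\operatorname{Val}(x).\qquad\blacksquare$$

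### 3.3 The ratio is optimal

An online strategy, possibly randomized, is *$R$-competitive* on a class of instances if its expected value is at least $\mathrm{OPT}_k/R$ on each of them. In part (b) below, $\mathrm{OPT}_k$ refers to proper plans for the logarithmic rule.

**Theorem 3 (Lower bounds).** *The following hold in frictionless binary markets with a constant, correct forecast.*

*(a) For the Brier rule, fix $B\le1/2$ and let $T=k$. A strategy with $|x_t|\le B$ that is $R$-competitive on all instances satisfying (4) must have*

$$R\ge(2-o(1))\ln\ln k.$$

*(b) For the logarithmic rule, let $n\ge1$, $\eta=2^{-n-2}$ and $T=n+1$. Restrict forecasts and prices to $[\eta,1/2]$, so that all proper bets have size at most $\ln(1/\eta)$. A strategy with $|x_t|\le\ln(1/\eta)$ that is $R$-competitive for $k=1$ must have $R\ge(n-1)/4$.*

*Proof sketch.* For (a), let the margin be a reflected random walk. An online trader gains in expectation only at the reflections and at resolution. A plan chosen in hindsight also collects the walk's unusually fast swings. For (b), the margin on a rare event repeatedly doubles or vanishes, and an online trader cannot locate its peak. Full proofs are in Appendix A.2.

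### 3.4 Implications for real markets

#### 3.4.1 Realized profit and risk

The position limit bounds the difference between value and realized profit, however often the strategy trades.

**Corollary 1.** *If a prophet uses the strategy of Theorem 2, then for all $1\le k\le T$,*

$$\Pi(x)\ge\frac{\mathrm{OPT}_k}{R_\theta(k)}+N,\qquad\text{where }\ \mathbb EN=0,\quad\mathbb EN^2\le\frac{B^2}4.$$

*Suppose also that forecasts and future books do not respond to her trades. Then $\mathbb E\,\Pi(x)\ge\mathbb E\,\Pi(b)/R_\theta(k)$ for every proper Brier policy $b$ with at most $k$ trades, including one designed with full knowledge of the market's law.*

*Proof.* Apply Lemma 1 with $N=\sum_tx_t(p_{t+1}-p_t)$. Orthogonality of martingale increments gives $\mathbb EN^2\le B^2\,\mathbb E(y-p_1)^2\le B^2/4$. For the last claim, use $\operatorname{Val}(b)\le\mathrm{OPT}_k$ and Lemma 1 for $b$. ∎

#### 3.4.2 Extension to imperfect forecasts

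Suppose that $p_t$ is within a known distance $\kappa_t$ of the true conditional probability. A trade $s$ then has conditional expected profit at least $V_t(s)-\kappa_t|s|$. This function is concave, vanishes at zero and satisfies (4), so the strategy can be run on it.

The resulting expected profit is at least $\mathbb E[\mathrm{OPT}_k^{\kappa}]/R_\theta(k)$. Here $\mathrm{OPT}_k^\kappa\ge0$ is the benchmark after every ask at date $t$ is raised by $\kappa_t$ and every bid is lowered by $\kappa_t$. Forecast error thus enters the guarantee as additional spread.

#### 3.4.3 Extension to many contracts

When each contract has its own book, run one copy of the strategy on each. The Brier bet is coordinatewise and values add. Theorem 2 therefore holds with the same ratio against plans that are proper on each contract and trade each at most $k$ times. The contracts may be correlated in any way.

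#### 3.4.4 Extension to other benchmarks

The same strategy competes with every sufficiently smooth scoring rule at once, up to constants depending on the rule. It also has a weaker guarantee against plans that are not proper at all.

**Corollary 2.** *Let $x$ be the strategy of Theorem 2 on a binary contract.*

*(a) Every plan $b$ with at most $k$ trades and $|b_t|\le B$ satisfies*

$$\operatorname{Val}(b)\le\operatorname{Val}(x)+B\sqrt{2kR_\theta(k)\operatorname{Val}(x)}.$$

*(b) Take $B=1$ and $\theta=1/10$. Let $G\in C^3[0,1]$ have $G''>0$ on $[0,1]$. For a prophet whose forecasts and books do not respond to her trades, every policy $b$ that is proper for $G$ and makes at most $k$ trades satisfies*

$$\mathbb E\,\Pi(b)\le C_G\ln\ln(k+2)\,\big(1+\mathbb E\,\Pi(x)\big),$$

*where $C_G$ depends only on $G$.*

The proof is in Appendix A.3. Part (b) includes the spherical rule.

## 4 Conclusion

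Repeated proper betting raises two questions that a single bet does not. For a prophet, whether rebalancing is safe is decided by joint convexity of the scoring rule's divergence. For Brier betting, the cost of not knowing when to rebalance is a factor of $(2+o(1))\ln\ln k$, and arbitrary spreads and price impact leave this factor unchanged.

The results have limits. The constant $17/\theta$ is large and has not been optimized, and we report no experiments. Theorem 2 compares plans on the same sequence of books, so it does not account for different lasting effects of their trades. It constrains positions and does not model a bankroll. Books with price impact across contracts are covered by Theorem 1 but not by Theorem 2.

## References

- J. Abernethy and S. Kale. Adaptive market making via online learning. *NeurIPS*, 2013.
- H. Bauschke and J. Borwein. Joint and separate convexity of the Bregman distance. In *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, 2001.
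- M. Beiglböck and P. Siorpaets. Pathwise versions of the Burkholder–Davis–Gundy inequality. *Bernoulli*, 21, 2015.
- S. Bubeck, N. Devanur, Z. Huang and R. Niazadeh. Multi-scale online learning: theory and applications to online auctions and pricing. *JMLR*, 20, 2019.
- L. Chen, H. Luo and C.-Y. Wei. Impossible tuning made possible: a new expert algorithm and its applications. *COLT*, 2021.
- J. Correa, A. Cristi, P. Dütting, M. Hajiaghayi, J. Olkowski and K. Schewior. Trading prophets. *EC*, 2023.
- R. El-Yaniv, A. Fiat, R. Karp and G. Turpin. Optimal search and one-way trading online algorithms. *Algorithmica*, 30, 2001.
- D. Feil and M. Nendel. Optimal market making in prediction markets. arXiv:2607.17991, 2026.
- N. Gârleanu and L. Pedersen. Dynamic trading with predictable returns and transaction costs. *Journal of Finance*, 68, 2013.
- T. Gneiting and A. Raftery. Strictly proper scoring rules, prediction, and estimation. *JASA*, 102, 2007.
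- A. Gu, N. Kagan, A. Sun, J. Wu and H. Xu. When do prophets profit in prediction markets? arXiv:2607.06166, 2026.
- R. Hanson. Combinatorial information market design. *Information Systems Frontiers*, 5, 2003.
- M. Herbster and M. Warmuth. Tracking the best linear predictor. *JMLR*, 1, 2001.
- O. Hubáček and G. Šír. Beating the market with a bad predictive model. arXiv:2010.12508, 2020.
- E. Jouini and H. Kallal. Martingales and arbitrage in securities markets with transaction costs. *Journal of Economic Theory*, 66, 1995.
- I. Karatzas and J. Ruf. Trading strategies generated by Lyapunov functions. *Finance and Stochastics*, 21, 2017.
- W. Koolen and V. Vovk. Buy low, sell high. *Theoretical Computer Science*, 558, 2014.
- A. Lewko and M. Lewko. An exact asymptotic for the square variation of partial sum processes. *Annales de l'IHP, Probabilités et Statistiques*, 51, 2015.
- S. Pal and T.-K. L. Wong. Exponentially concave functions and a new information geometry. *Annals of Probability*, 46, 2018.
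- S. J. Taylor. Exact asymptotic estimates of Brownian path variation. *Duke Mathematical Journal*, 39, 1972.
- V. Vovk. Rough paths in idealized financial markets. *Lithuanian Mathematical Journal*, 51, 2011.
- V. Vovk. Continuous-time trading and the emergence of probability. *Finance and Stochastics*, 16, 2012.

## A Omitted proofs

### A.1 Proof of Lemma 3

Extend the plan by $b_{T+1}=0$. Since $z_{T+1}=0$, this closing trade adds nothing to the left side and has no overshoot. Let $\mathcal T$ consist of the plan's trading dates together with $T+1$. It suffices to bound

$$F(b)=\sum_{t=1}^{T+1}\big[z_t(b_t-b_{t-1})-\Gamma O_t\big]$$

over all sequences that start and end at zero and trade only in $\mathcal T$.

The function $F$ is continuous. Its first part grows at most linearly in $\max_t|b_t|$, whereas

$$\sum_tO_t\ge\tfrac12\big(\max_t|b_t|-\max_t|z_t|\big)_+^2.$$

So $F$ has a maximizer. Choose one with the fewest trades. If it has none, then $F=0$ and we are done.

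Buying the unit at position level $\alpha$ on date $t$ contributes $z_t-\Gamma(\alpha-z_t)_+$, which increases with $z_t$. Two consecutive purchases can therefore be merged at the date with the larger $z_t$ without lowering $F$. Sales are symmetric. Hence the trades of our maximizer alternate in direction.

Let their dates be $t_1<\dots<t_n$, where $n\le k+1$. Put $\zeta_i=z_{t_i}$ and $\beta_i=b_{t_i}$, so that $\beta_n=0$. Suppose that trade $i<n$ is a purchase. Near the maximizer, the derivative of $F$ with respect to $\beta_i$ is $f(\beta_i)$, where

$$f(\beta)=\zeta_i-\zeta_{i+1}-\Gamma(\beta-\zeta_i)_+-\Gamma(\zeta_{i+1}-\beta)_+.$$

If $\zeta_i\le\zeta_{i+1}$, then $f$ is negative except at no more than one point. Slightly lowering $\beta_i$ would increase $F$, which is impossible. So $\zeta_i>\zeta_{i+1}$. In that case $f$ has exactly two zeros, and the smaller is a strict local minimum in this coordinate. Therefore

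$$\beta_i=\zeta_i+(\zeta_i-\zeta_{i+1})/\Gamma.$$

By symmetry, the same formula holds for a sale. Dropping the overshoot terms and summing by parts,

$$
\begin{aligned}
F&\le\sum_{i<n}\beta_i(\zeta_i-\zeta_{i+1})\\
&=\frac{\zeta_1^2-\zeta_n^2}2+\Big(\frac12+\frac1\Gamma\Big)\sum_{i<n}(\zeta_i-\zeta_{i+1})^2\\
&\le\Big(\frac12+\frac1\Gamma\Big)W_{k+1}(z).
\end{aligned}
$$

The last step uses the dates $0,t_1,\dots,t_n$. ∎

### A.2 Proof of Theorem 3

In both parts we choose a random price path, independently of the outcome and of the strategy's randomness. Competitiveness on every path implies $R\,\mathbb E\operatorname{Val}(x)\ge\mathbb E\,\mathrm{OPT}_k$.

**Part (a).** We use the following case of the theorem of Lewko and Lewko (2015). If $(S_j)$ is a simple symmetric random walk, then almost surely

$$\frac{1}{2N\ln\ln N}\ \max_{0=j_0<\dots<j_m=N}\ \sum_{i=1}^m(S_{j_i}-S_{j_{i-1}})^2\longrightarrow1,$$

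where the maximum is also over $m$. By Fatou's lemma, the expectation of the maximum is at least $(2-o(1))N\ln\ln N$.

Put $n=\lfloor k^{1/3}\rfloor$. Let $Z_1,\dots,Z_k$ be a stationary simple random walk on $\{-n,\dots,n\}$ that steps inward from either endpoint. Each endpoint has stationary probability $1/(4n)$, and every other state has probability $1/(2n)$. Set

$$p_t=\tfrac12,\qquad d_t=BZ_t/n,\qquad q_t=\tfrac12-d_t.$$

These are valid prices and satisfy (4).

The value of an online strategy is $\sum_{t<k}x_t(d_t-d_{t+1})+x_kd_k$. The conditional mean of $d_t-d_{t+1}$ is zero in the interior and has absolute value $B/n$ at an endpoint. Hence

$$\mathbb E\operatorname{Val}(x)\le B^2\Big(\frac{k}{2n^2}+1\Big)=(1+o(1))\frac{B^2k}{2n^2}.$$

For the benchmark, divide the path into $\lfloor(k-1)/N\rfloor$ consecutive blocks of $N=\lfloor\sqrt n\rfloor$ steps. With probability $1-O(N/n)$, a given block starts at distance at least $N$ from both endpoints. Conditional on this event, its increments are those of an unreflected walk.

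Take the best partition of each block and rebalance completely at all partition points. This uses at most $k$ trades. By (2),

$$\mathbb E\,\mathrm{OPT}_k\ge(1-o(1))\,\frac12\cdot\frac{B^2}{n^2}\cdot\frac kN\cdot2N\ln\ln N=(1-o(1))\frac{B^2k}{n^2}\ln\ln k.$$

Dividing the two bounds proves (a).

**Part (b).** The logarithmic proper bet is $\ln\frac p{1-p}-\ln\frac q{1-q}$. Let $p_t=\eta$ throughout. Draw $I\in\{0,\dots,n\}$ with $\mathbb P(I\ge i)=2^{-i}$ for $0\le i\le n$, and set

$$q_t=\begin{cases}\eta(1+2^{t-1}),&t\le I+1,\\ \eta,&t>I+1.\end{cases}$$

These prices lie in $[\eta,1/2]$. The process $(q_t-\eta)_{t\le T}$ is a nonnegative martingale with mean $\eta$. Therefore

$$\mathbb E\operatorname{Val}(x)=\mathbb E\big[x_T(\eta-q_T)\big]\le\eta\ln(1/\eta)=\eta(n+2)\ln2.$$

One proper bet at date $I+1$ sells at least $\ln(1+2^I)\ge I\ln2$ contracts, each at $\eta2^I$ above the forecast. Since $\mathbb P(I=i)\ge2^{-i-1}$,

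$$\mathbb E\,\mathrm{OPT}_1\ge\eta\ln2\sum_{i=0}^n\frac i2=\eta\ln2\cdot\frac{n(n+1)}4.$$

It follows that $R\ge\frac{n(n+1)}{4(n+2)}\ge\frac{n-1}4$. ∎

### A.3 Proof of Corollary 2

Let $z_t$ and $\sigma_t$ be the shadow margins and surpluses from the proof of Theorem 2. Write $R=R_\theta(k)$.

**Part (a).** Rescale to $B=1$. Suppose that $b$ trades at dates $t_1<\dots<t_m$ with $m\le k$, and put $t_{m+1}=T+1$. By the definition of $\sigma_t$ and Cauchy–Schwarz,

$$\operatorname{Val}(b)\le\sum_t\sigma_t+\sum_{i=1}^mb_{t_i}(z_{t_i}-z_{t_{i+1}})\le\sum_t\sigma_t+\sqrt{kW_{k+1}(z)}.$$

Apply Lemma 2 and (11), and undo the rescaling.

**Part (b).** Extend $G$ to a $C^3$ function on $\mathbb R$ with $c\le G''\le1/c$ for some $c>0$. Constants denoted by $C$ depend only on $G$. Proper positions satisfy $|b_t|\le1/c$. Define

$$\mu(p,\alpha)=p-(G')^{-1}\big(G'(p)-\alpha\big),\qquad\phi(p,b)=\int_0^b\mu(p,\alpha)\,d\alpha.$$

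Thus $\mu(p,\alpha)$ is the margin at which the proper bet equals $\alpha$. Its derivative in $\alpha$ lies in $[c,1/c]$. Put

$$\xi_t=G'(p_t)-G'(p_t-z_t),\qquad \xi_0=\xi_{T+1}=0,$$

so that $\mu(p_t,\xi_t)=z_t$. Let $O_t$ be the overshoot of $b$ relative to $\xi$.

Consider a purchase $s_t$ with post-trade margin $m_t$. Properness gives $b_t\le G'(p_t)-G'(p_t-m_t)$. Hence, by (12),

$$O_t\le s_t(m_t-z_t)_+/c\le\sigma_t/c.$$

Also,

$$
\begin{aligned}
z_ts_t-\big[\phi(p_t,b_t)-\phi(p_t,b_{t-1})\big]
&\le\frac1c\int_{b_{t-1}}^{b_t}(\xi_t-\alpha)_+\,d\alpha\\
&=\frac1c\Big[\xi_ts_t-\frac{b_t^2-b_{t-1}^2}2+O_t\Big].
\end{aligned}
$$

The resulting bounds hold for sales by symmetry. Sum them, use $V_t(s_t)\le z_ts_t+\sigma_t$, and apply Lemma 3 to $\xi$ with $\Gamma=1$. This gives

$$\operatorname{Val}(b)\le C\sum_t\sigma_t+CW_{k+1}(\xi)+\phi(p_T,b_T)+\sum_{t<T}\big[\phi(p_t,b_t)-\phi(p_{t+1},b_t)\big].\tag{13}$$

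On $[0,1]\times[-1/c,1/c]$, both $\phi$ and its second derivative in $p$ are bounded. The forecast is a martingale with $\sum_t\mathbb E(p_{t+1}-p_t)^2\le1/4$. By Taylor's formula, the terms involving $\phi$ in (13) have total expectation at most $C$.

Let $\bar p$ be the sequence $0,p_1,\dots,p_T,0$. The map $(p,z)\mapsto G'(p)-G'(p-z)$ is Lipschitz, so

$$W_{k+1}(\xi)\le C\big(W_{k+1}(z)+W_{k+1}(\bar p)\big).$$

Lemma 2 bounds the two variations by $2RA(z)$ and $2RA(\bar p)$. All terms of $A(\bar p)$ except the last are martingale increments, and the last is at most $1$. Hence $\mathbb EA(\bar p)\le1$.

Taking expectations in (13) and using (11), we obtain

$$\mathbb E\operatorname{Val}(b)\le CR\big(1+\mathbb E\operatorname{Val}(x)\big).$$

Finally, $R_{1/10}(k)$ is at most an absolute constant times $\ln\ln(k+2)$ for $k\ge1$. Lemma 1 converts the expected values into expected profits. ∎
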